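# Forward utilities and mean-field games under asset specialization: classification of regular zero-volatility equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the forward-utility mean-field game of dos Reis and Platonov without assuming CARA preferences or constant strategies. We consider smooth zero-volatility criteria whose risk tolerance satisfies derivative bounds and a condition at infinity, and we call the resulting equilibria regular. Under integrability and boundedness assumptions on the types, CARA preferences are necessary in a regular equilibrium for almost every competitive agent whose stock carries both common and idiosyncratic noise. When all stocks carry common noise, we characterize the populations that admit a regular equilibrium, prove that it is unique, and give it in closed form. An example shows that the necessity of CARA fails for agents whose stock has no common noise.

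**Keywords:** Forward utility, mean-field games, asset specialization, ill-posed parabolic equations, rigidity.

## 1 Introduction

This work determines which initial preferences are compatible with a regular mean-field equilibrium when fund managers specialize in different log-normal stocks and evaluate their relative wealth through zero-volatility forward utilities.

Mean-field portfolio games with asset specialization were introduced by Lacker and Zariphopoulou [8] for CARA and CRRA terminal utilities. Dos Reis and Platonov [5] formulated the forward version. Their main theorem constructs an equilibrium for CARA agents and proves that it is unique among constant CARA equilibria. Later work treats CRRA preferences with consumption [6] and with non-zero utility volatility [4].

General preferences have been handled when all agents trade in one common market. Zariphopoulou [17] solves the forward game there for the time-monotone utilities of Musiela and Zariphopoulou [12]; see [14] for general terminal utilities. In a common market the benchmark can be hedged, and the forward equation reduces to a heat equation. Specialization adds a second-order term with a random coefficient, and this reduction is lost. Anthropelos, Geng and Zariphopoulou [2] derive the multiplicative analogue of the resulting ill-posed equation. They solve it for CRRA data and leave open which initial data are admissible.

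Our contribution is to answer the equilibrium form of this question in the model of [5], within the regular class of Definition 3. Theorem 1 shows that a competitive agent whose stock carries both kinds of noise *must* have CARA preferences. Hence the non-CARA equilibria of [17] have no regular counterpart for such agents, however small the idiosyncratic noise. When all stocks carry common noise, the theorem also gives necessary and sufficient conditions for existence, uniqueness with no restriction to constant strategies, and explicit formulas. The equilibrium is in general random and time-dependent.

The necessity of CARA comes from the equilibrium, since the best-response equation alone has non-CARA solutions (Example 2). The proof has three parts.

1. An initial utility that can be continued against a whole interval of constant benchmark volatilities is exponential.
2. If the equilibrium volatility has a martingale part, changes of measure produce such an interval of continuations.
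3. If it has none, large and fast moves of the common noise rule out non-CARA agents directly.

**Organization of the paper.** Section 2 describes the market and the agents. Section 3 studies best responses and their consistency equation. Section 4 states and proves the classification, and Section 5 lists what remains open. Two technical verifications are in the Appendix.

## 2 Asset specialization, forward utilities and general preferences

**The market.** Let $B$ (the common noise) and $W$ (the idiosyncratic noise) be Brownian motions, and let $\zeta=(\xi,u_0,\theta,\mu,\nu,\sigma)$ be the random type of the generic agent. These three objects are independent. Let $\mathbb F$ be their augmented filtration, with $\zeta$ known at time $0$, and let $\mathbb F^B$ be that of $B$. The agent's stock has return $\mu\,dt+\nu\,dW+\sigma\,dB$, where $\mu>0$, $\nu,\sigma\ge0$ and $\nu+\sigma>0$. Her initial wealth is $\xi\in L^1$ and her competition weight is $\theta\in[0,1]$. Put
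$$
\Sigma=\sqrt{\nu^2+\sigma^2},\qquad \lambda=\frac\mu\Sigma,\qquad \rho=\frac\sigma\Sigma,\qquad \bar\rho=\frac\nu\Sigma,\qquad \psi=\mathbb E[\theta\rho^2]\in[0,1].
$$
The constant $\psi$ is called $\psi^\sigma$ in [5].

**Agents' preferences.** The initial utility $u_0\in C^\infty(\mathbb R)$ satisfies $u_0'>0>u_0''$. Write
$$
r_0=-u_0'/u_0'',\qquad x_0=\xi-\theta\,\mathbb E\xi,\qquad \delta=r_0(x_0).
$$
Let $\mathcal C\in\mathcal F_0$ be the event that $r_0$ is constant, that is, that $u_0$ is exponential (CARA). For a positive function $r$ on $\mathbb R$ set
$$
[r]=\sup_{x\in\mathbb R}\Big(\frac1r+\sum_{j=1}^4\big|r^{j-1}\partial_x^jr\big|\Big).
$$

**Assumption 1.** The variables $\theta\rho\lambda$, $\lambda\delta$ and $\lambda^2\delta$ are integrable. There is a constant $K_0$ such that $\lambda+[r_0]\le K_0$ a.s. outside $\mathcal C$.

We say that $u_0$ is of *Widder type* if there is a finite positive measure $\mathfrak n$ on $\mathbb R$ with
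$$
r_0(x)=\int\Big(\frac{u_0'(x_0)}{u_0'(x)}\Big)^y\,\mathfrak n(dy),\qquad x\in\mathbb R. \tag{1}
$$
The measure is unique, by uniqueness of Laplace transforms, and has mass $\delta$. These are the initial data of [12]. Exponential utilities correspond to a single atom at $0$. Risk tolerances $\sqrt{a_1x^2+a_2}$ correspond to two atoms.

**Agents' wealth.** The wealth of a strategy $\pi$ solves
$$
dX^\pi_t=\pi_t(\mu\,dt+\nu\,dW_t+\sigma\,dB_t),\qquad X_0^\pi=\xi .
$$
A progressively measurable $\pi$ is admissible, written $\pi\in\mathcal A$, if for all $T$
$$
\mathbb E\Big[\int_0^T\mu|\pi_t|\,dt+\Big(\int_0^T\Sigma^2\pi_t^2\,dt\Big)^{1/2}\Big]<\infty .
$$
We use this in place of the square integrability of $\pi$ in [5], so that average wealth is defined even for unbounded types.

**The agents' social interaction.** The agent evaluates $X^\pi-\theta\overline X$, where the benchmark is
$$
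d\overline X_t=m_t\,dt+s_t\,dB_t,\qquad \overline X_0=\mathbb E\xi. \tag{2}
$$
Here $m,s$ are $\mathbb F^B$-progressive, and $m,s^2$ are a.s. locally integrable.

Write $\mathbb E^B=\mathbb E[\,\cdot\mid\mathcal F^B_\infty]$. On $\mathcal F_t$-measurable variables this equals conditioning on $\mathcal F_t^B$. We use the standard *projection rule*: if $dY=a_0\,dt+a_1\,dB+a_2\,dW$, and $|Y_0|+\int_0^T|a_0|\,dt+(\int_0^T(a_1^2+a_2^2)\,dt)^{1/2}$ is integrable, then
$$
d\,\mathbb E^B[Y]=\mathbb E^B[a_0]\,dt+\mathbb E^B[a_1]\,dB\quad\text{on }[0,T].
$$
In particular $\mathbb E^B[X^\pi]$ has the form (2) for every $\pi\in\mathcal A$.

## 3 Forward relative performance criteria

### 3.1 Best responses

**Definition 1 (Forward relative performance).** Fix a benchmark (2). A progressively measurable field $U$ on $\mathbb R\times[0,\infty)$ is a zero-volatility *forward relative performance* if, almost surely:

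i) $U(\cdot,0)=u_0$, $U$ and all its $x$-derivatives are continuous in $(x,t)$, and $U_x>0>U_{xx}$;

ii) $dU(x,t)=U_t(x,t)\,dt$ for every $x$;

iii) for a.e. $t$ and every $x$,
$$
\max_{\pi\in\mathbb R}\Big\{U_t+(\mu\pi-\theta m_t)U_x+\tfrac12\big(\nu^2\pi^2+(\sigma\pi-\theta s_t)^2\big)U_{xx}\Big\}=0. \tag{3}
$$

A strategy $\pi^*\in\mathcal A$ is *optimal* if it attains the maximum at $x=X_t^{\pi^*}-\theta\overline X_t$, $dt\otimes d\mathbb P$-a.e.

The expression in braces is the drift of $U(X^\pi_t-\theta\overline X_t,t)$. This process is therefore a local supermartingale for each $\pi$, and a local martingale exactly when $\pi$ is optimal. Condition iii) imposes martingale optimality at every level of wealth. It is the consistency PDE of [5].

Define the unhedgeable volatility $c$, a shift $A$, and the shifted utility $V$ with its risk tolerance $r$, by
$$
c_t=\theta\bar\rho s_t,\qquad A_t=\theta\int_0^t(m_u-\lambda\rho s_u)\,du,\qquad U(x,t)=V(x+A_t,t),\qquad r=-\frac{V_x}{V_{xx}}.
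$$

**Proposition 1 (Best responses).** *Under i) and ii), condition iii) is equivalent to*
$$
V_t=\frac{\lambda^2}2\frac{V_x^2}{V_{xx}}-\frac{c^2}2V_{xx}. \tag{4}
$$
*In that case $w=-\log V_x$ and $r=1/w_x$ satisfy*
$$
w_t=\frac{\lambda^2}2(r_x-1)+\frac{c^2}{2r^2}(1+r_x), \tag{5}
$$
$$
r_t+\frac12(\lambda^2r^2+c^2)\,r_{xx}=\frac{c^2}r\,r_x(1+r_x). \tag{6}
$$
*For $\pi^*\in\mathcal A$ put $Z=X^{\pi^*}-\theta\overline X+A$ and $R_t=r(Z_t,t)$. Then $\pi^*$ is optimal if and only if $\Sigma\pi^*=\theta\rho s+\lambda R$. For optimal $\pi^*$, with $r_x$ evaluated at $(Z_t,t)$,*
$$
dZ=\lambda^2R\,dt+(\lambda\rho R-\bar\rho c)\,dB+(\lambda\bar\rho R+\rho c)\,dW,\qquad Z_0=x_0, \tag{7}
$$
$$
dR=r_x\Big[\Big(\lambda^2R+\frac{c^2}R(1+r_x)\Big)dt+(\lambda\rho R-\bar\rho c)\,dB+(\lambda\bar\rho R+\rho c)\,dW\Big]. \tag{8}
$$

*Proof.* As in [5], we complete the square. With $k=\Sigma\pi-\theta\rho s$, the braces in (3) equal
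$$
V_t+\lambda kV_x+\tfrac12(k^2+c^2)V_{xx},
$$
evaluated at $x+A_t$. The unique maximizer is $k=\lambda r$. This gives (4), the optimal strategy and (7). Differentiating (4) in $x$ gives (5) and (6). Itô's formula and (6) give (8). ∎

Conversely, a solution of (5) with $e^{-w(\cdot,0)}=u_0'$ yields the solution
$$
V=u_0+\frac12\int_0^te^{-w}\Big(\frac{c^2}r-\lambda^2r\Big)du
$$
of (4), and $V_x=e^{-w}$.

The rest of this section is pathwise: $\lambda>0$ is a number and $c^2$ is locally integrable. Call a solution *tame* if $[r(\cdot,t)]$ is bounded on bounded time intervals. On such an interval, (6) gives
$$
|\partial_t\log r|+|\partial_tr_x|\le C(1+c^2), \tag{9}
$$
where $C$ depends only on upper bounds for $\lambda$ and $[r]$. A tame $r$ grows at most linearly, so $w(\cdot,t)$ is a bijection of $\mathbb R$. Following [12], define $H$ by
$$
w(H(z,t),t)=w(x_0,0)+z-\lambda^2t/2 .
$$
Then $H_z=r(H,t)$, and (5) is equivalent to
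$$
H_t=-\frac{\lambda^2}2H_{zz}-\frac{c^2}2\,\frac{H_z+H_{zz}}{H_z^2}. \tag{10}
$$

### 3.2 Examples

**Example 1 (The CARA case).** If $u_0=k_0-k_1e^{-x/\delta}$, the only solution with $r\equiv\delta$ is
$$
V(x,t)=k_0-k_1\exp\Big(-\frac x\delta+\frac12\int_0^t\Big(\lambda^2-\frac{c_u^2}{\delta^2}\Big)du\Big). \tag{11}
$$

**Example 2 (Travelling waves).** Let $c>0$ be constant and let $0<r_-<r_+$. Let $\phi:\mathbb R\to(r_-,r_+)$ solve
$$
\phi'=\frac{c^2(\phi/r_--1)(1-\phi/r_+)}{\lambda^2\phi^2+c^2},
$$
and put $k=\frac{c^2}2(1/r_-+1/r_+)$. Substitution shows that
$$
w(x,t)=\int_0^{x+kt}\frac{dy}{\phi(y)}-\frac t2\Big(\lambda^2+\frac{c^2}{r_-r_+}\Big)
$$
is a tame solution of (5). Its risk tolerance $\phi(x+kt)$ is bounded and not constant.

The case $c\equiv0$ is due to [12]. We record it with the bounds we need.

**Lemma 1 (No unhedgeable risk).** *Let $c\equiv0$ and $\lambda+[r_0]\le K_0$. A tame solution on $[0,\infty)$ starting from $u_0$ exists if and only if $u_0$ is of Widder type. It is then unique, and*
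$$
H_z(z,t)=\int e^{yz-\lambda^2y^2t/2}\,\mathfrak n(dy). \tag{12}
$$
*Moreover, $\operatorname{supp}\mathfrak n\subset[-K_0,K_0]$, and $\sup_{t\le T}[r(\cdot,t)]$ is bounded in terms of $K_0$ and $T$. Either $r$ is constant, or $r_0$ tends to infinity at one end of $\mathbb R$ at least.*

*Proof.* Widder's theorem [16] states that every positive solution of $f_t+\frac{\lambda^2}2f_{zz}=0$ on $\mathbb R\times(0,\infty)$ is an integral of the form (12) for a positive measure $\mathfrak n$. By (10) it applies to $H_z$. Letting $t\downarrow0$ gives (1). Thus $u_0$ determines $H_z$, hence $H$ by (10), and hence $V$.

Conversely, assume (1). At $x=H(z,0)$, the number $r_0'(x)$ is the mean of the probability measure proportional to $e^{yz}\mathfrak n(dy)$. Letting $z\to\pm\infty$ shows that $\operatorname{supp}\mathfrak n\subset[-K_0,K_0]$. Let $f$ be the right side of (12), and put $H=H(\cdot,0)-\frac{\lambda^2}2\int_0^tf_z\,du$. Then $H$ solves (10), and $H_z=f\ge e^{-K_0^4t/2}/K_0$. Each $r^{j-1}\partial_x^jr$ is a polynomial in the ratios $\partial_z^if/f$, which are bounded by $K_0^i$. This proves tameness with the stated bound. The final alternative follows from (12). ∎

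### 3.3 Properties of the consistency equation

**Lemma 2 (Propagation of CARA).** *If a tame solution satisfies $r(\cdot,t_0)\equiv\delta$ for one $t_0$, then $r\equiv\delta$ at all times.*

*Proof.* Work on $[0,T]$ with $T>t_0$. By (9), $\log r$ is bounded, and hence so are $r_x$ and $r_{xx}$. Equation (6) reads
$$
r_t+\tfrac12(\lambda^2\delta^2+c^2)r_{xx}=-\tfrac12\lambda^2(r+\delta)(r-\delta)r_{xx}+\frac{c^2}r(1+r_x)r_x .
$$
Use the clock $d\tau=(\lambda^2\delta^2+c^2)\,dt$ and put $f=(r-\delta)/\cosh x$. Then $f\in L^2_\tau H^2_x\cap H^1_\tau L^2_x$, and
$$
\|f_\tau+\tfrac12f_{xx}\|_{L^2}\le C\|f\|_{H^1}\quad\text{for a.e. }\tau .
$$
It follows that $\frac d{d\tau}\|f\|_{L^2}^2\ge-C'\|f\|_{L^2}^2$, so $f=0$ before $t_0$.

After $t_0$ we use backward uniqueness [11, 3]: a function in this class that satisfies $\|f_\tau-\frac12f_{xx}\|_{L^2}\le C\|f\|_{H^1}$ and vanishes at the final time vanishes identically. Applied with time reversed, it gives $f=0$ after $t_0$. ∎

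The next lemma is analogous to the monotonicity of bounded entire solutions of convex viscous conservation laws, which follows from Oleinik's inequality (see [7]).

**Lemma 3 (Monotonicity).** *Let $c$ be continuous with $\inf c>0$. Consider a tame solution with $\log r$ bounded on $\mathbb R\times[0,\infty)$. Then either $r$ is constant or $r_x>0$ everywhere. The limits $r_\pm=r(\pm\infty,t)$ do not depend on $t$.*

*Proof.* Fix $t_0$ and an auxiliary Brownian motion $\widetilde W$. Let $L^x$ solve
$$
dL=-\frac{c^2}r(1+r_x)\,dt+\sqrt{\lambda^2r^2+c^2}\,d\widetilde W,\qquad L_{t_0}=x,
$$
with coefficients evaluated at $(L_t,t)$. They are Lipschitz in space on bounded time intervals, so $L^x\le L^{x'}$ for $x<x'$.

By (6), $r(L_t^x,t)$ is a bounded martingale. It has a limit $r_\infty^x>0$, and $\int_{t_0}^\infty c^2r_x^2\,dt<\infty$ along $L^x$. Put $\Theta_t=\int_{t_0}^tc^2\,du$, which tends to infinity. By Cauchy–Schwarz, $\int_{t_0}^tc^2|r_x|\,du=o(\Theta_t)$. The martingale part of $L^x$ has quadratic variation $O(\Theta_t)$, so it is also $o(\Theta_t)$. Therefore
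$$
L_t^x/\Theta_t\to-1/r_\infty^x\quad\text{a.s.}
$$
Hence $r^x_\infty\le r_\infty^{x'}$, and taking expectations gives $r(x,t_0)\le r(x',t_0)$.

The function $r_x\ge0$ solves a linear equation that is uniformly parabolic in reversed time, with bounded coefficients on bounded time intervals. If $r_x$ vanishes at one point, the strong maximum principle makes it vanish at all later times. Then $r$ is constant by Lemma 2.

Finally, $r(\cdot,t)$ is monotone and bounded, with bounded derivatives up to order three. So $r_x,r_{xx}\to0$ as $x\to\pm\infty$. Integrating (6) in time and using dominated convergence shows that $r_\pm$ are constant. ∎

The main analytic step follows. It combines Angenent's parameter trick [1] with an argument for power series depending polynomially on a parameter, which goes back to Lelong [10] (see also [13]).

**Proposition 2 (Rigidity).** *Let $h>0$, and let $I\subset(0,\infty)$ be a nondegenerate compact interval. Suppose that for each $\alpha\in I$, equation (5) with $c^2\equiv\alpha$ has a tame solution on $\mathbb R\times[0,h]$, and that all these solutions have the same initial value $w_0$. Then $w_0$ is affine.*

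*It suffices that $r$ have three continuous $x$-derivatives, with the fourth derivative in $[r]$ understood weakly.*

*Proof.* Take $x_0=0$ and, after adding a constant, $w_0(0)=0$. We show in the Appendix that, near each point $(x,0)$, each solution is the restriction to $t\ge0$ of a real-analytic function of $(x,t)$. The same then holds for $M=e^{-w}$ and for $H$. Their initial values $M_0,H_0$ do not depend on $\alpha$. The function $H$ solves (10), and
$$
M_t=\frac{\lambda^2}2\Big(\frac{M^2}{M_x}\Big)_x-\frac\alpha2M_{xx}.
$$

For each of these two equations, $\partial_t$ acts on functions of the spatial derivatives as a derivation $\mathcal D_0+\alpha\mathcal D_1$, where $\mathcal D_0,\mathcal D_1$ do not depend on $\alpha$. Hence, for $i\in\{0,1\}$,
$$
P_{k,i}(\alpha)=\partial_t^k\partial_x^iM(0,0),\qquad Q_{k,i}(\alpha)=\partial_t^k\partial_z^iH(0,0)
$$
are polynomials in $\alpha$ of degree at most $k$. The term with $\alpha$ in the equation for $M$ is linear, and so is the term without $\alpha$ in (10). Therefore
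$$
\text{the coefficient of }\alpha^k\text{ in }P_{k,i}\text{ is }\big(-\tfrac12\big)^kM_0^{(2k+i)}(0),\qquad Q_{k,i}(0)=\big(-\tfrac{\lambda^2}2\big)^kH_0^{(2k+i)}(0). \tag{13}
$$

By analyticity, the closed sets
$$
I_n=\big\{\alpha\in I:\ |P_{k,i}(\alpha)|+|Q_{k,i}(\alpha)|\le n^{k+1}k!\ \text{ for all }k,i\big\}
$$
cover $I$. By Baire's theorem, one of them contains a nondegenerate compact interval $J$. Bernstein's inequality provides a constant $C_J$ such that every polynomial $P$ of degree at most $k$ is bounded by $C_J^k\max_J|P|$ on the complex unit disc. By Cauchy's estimate, the same bound holds for its coefficients. So (13) yields
$$
|M_0^{(2k+i)}(0)|+|H_0^{(2k+i)}(0)|\le C^{k+1}k!\,.
$$
Both Taylor series thus have infinite radius of convergence. Since $M_0$ and $H_0$ are real analytic on $\mathbb R$, they extend to entire functions, and
$$
M_0(H_0(z))=e^{-z},\qquad z\in\mathbb C .
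$$

In particular, $H_0$ omits every zero of $M_0$. As $M_0>0$ on $\mathbb R$, any zero is non-real, and its conjugate is a second zero. Picard's theorem therefore shows that $M_0$ has no zeros. Then $w_0=-\log M_0$ is entire and $w_0\circ H_0$ is the identity. An injective entire function is affine, so $H_0$ and $w_0$ are affine. ∎

## 4 The mean field game

### 4.1 The equilibrium

**Definition 2 (MF-forward equilibrium).** An *equilibrium* is a triple $(U,\pi^*,\overline X)$ such that $U$ is a forward relative performance for $\overline X$, $\pi^*$ is optimal, and $\overline X_t=\mathbb E[X_t^{\pi^*}\mid\mathcal F_t^B]$ for all $t\ge0$.

**Definition 3 (Regularity).** An equilibrium is *regular* if the following hold.

(R1) Almost surely $V$ is tame. For each $T$ there is a constant $K_T$ such that $\sup_{t\le T}[r(\cdot,t)]\le K_T$ a.s. outside $\mathcal C$.

(R2) Almost surely on $\{\theta\nu\sigma>0\}$, either $\log r$ is bounded on $\mathbb R\times[0,\infty)$, with a possibly random bound, or $r_0$ tends to infinity at one end of $\mathbb R$ at least.

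The solutions in Examples 1 and 2 and in Lemma 1 are all tame and satisfy the alternative in (R2). No Markov property or parametric form is imposed on $U$ or $\pi^*$.

### 4.2 Solving the game

**Theorem 1.** *Let Assumption 1 hold.*

*(a) In every regular equilibrium, $r\equiv\delta$ almost surely on $\{\theta\nu\sigma>0\}$. If $\psi=1$, there is no equilibrium, regular or not.*

*(b) Suppose also that $u_0$ is exponential a.s. on $\{\sigma=0<\theta\}$, which is no restriction if $\sigma>0$ a.s. Then a regular equilibrium exists if and only if*

- *$\psi<1$,*
- *$u_0$ is exponential a.s. on $\{\theta\nu>0\}$, and*
- *$u_0$ is of Widder type a.s. on $\{\theta\nu=0\}$.*

*(c) Under these three conditions the regular equilibrium is unique. With $\mathfrak n$ as in (1), it is given by*
$$
\pi_t^*=\frac{\theta\sigma s_t+\mu R_t}{\nu^2+\sigma^2},\qquad R_t=\int e^{\lambda y(\rho B_t+\bar\rho W_t)+\lambda^2(y-y^2/2)t}\,\mathfrak n(dy), \tag{14}
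$$
$$
s_t=\frac{\mathbb E^B[\lambda\rho R_t]}{1-\psi},\qquad m_t=\mathbb E[\theta\rho\lambda]\,s_t+\mathbb E^B[\lambda^2R_t]. \tag{15}
$$
*The utility is $U(x,t)=V(x+A_t,t)$, where $V$ is given by (11) on $\mathcal C$ and by Lemma 1 outside $\mathcal C$.*

**Remark 1.** If all agents are CARA, then $R\equiv\delta$, and (14), (15) and (11) give the equilibrium of [5]. Besides the finiteness of the constants in [5], we ask only that $\xi,\lambda\delta\in L^1$, which makes the equilibrium wealth integrable. By Lemma 2, regularity then means only pathwise tameness.

**Remark 2.** None of the three factors of $\theta\nu\sigma$ can be dropped in (a). For $\theta$ and $\nu$ this follows from (b). For $\sigma$, take a population of two types. The first is CARA with $\sigma>0$, and the second has $\sigma=0<\theta$. The second type does not contribute to $s$, so $s$ is a positive constant. Give the second type the utility of Example 2 with $c=\theta s$. Equation (7) then has bounded Lipschitz coefficients. The strategy of Proposition 1, with $m$ as in (15), is a regular equilibrium in which the second type is not CARA.

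The proof uses the dynamics of the aggregate volatility $s$, which are derived in the Appendix.

**Lemma 4.** *In every equilibrium, $\psi<1$ and (15) holds for a.e. $t$, with $R_t=r(Z_t,t)$. Under Assumption 1 and (R1), $s$ has a continuous version satisfying the first identity in (15) for every $t$, and*
$$
ds=b\,dt+v\,dB,\qquad dv=b_1\,dt+v_1\,dB,\qquad dv_1=b_2\,dt+v_2\,dB .
$$
*The six coefficients are $\mathbb F^B$-progressive. On each $[0,T]$ they are bounded in absolute value by a deterministic polynomial in $s_t$. Moreover,*
$$
(1-\psi)\,b=\mathbb E^B\Big[\lambda\rho\,r_x\Big(\lambda^2R+\frac{c^2}R(1+r_x)\Big)\Big]. \tag{16}
$$

*Proof of Theorem 1.* The claim for $\psi=1$ is part of Lemma 4. Fix a regular equilibrium. By Lemma 2, $r\equiv\delta$ on $\mathcal C$. To prove (a), suppose for contradiction that
$$
D=\{\theta\nu\sigma>0\}\setminus\mathcal C\in\mathcal F_0
$$
has positive probability.

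*Step 1. If $v\not\equiv0$, then $s$ can be held near any level in an interval.* Since $v$ is continuous, there are a time $t_0$ and a point $(s_*,v_*)$ in the support of the law of $(s_{t_0},v_{t_0})$ with $v_*\ne0$. For small $h>0$ put
$$
E=\{|s_{t_0}-s_*|<h,\ |v_{t_0}-v_*|<h\},\qquad J=[s_*+h,\,s_*+2h]\subset(0,\infty).
$$
Then $\mathbb P(E)>0$. We claim that $h$ can be fixed so that, for all $a\in J$ and $\varepsilon>0$,
$$
\mathbb P\Big(\sup_{[t_0,t_0+h]}|s-a|\le1,\ \int_{t_0}^{t_0+h}(s_t-a)^2dt\le\varepsilon\ \Big|\ \mathcal F_{t_0}\Big)>0\quad\text{a.s. on }E. \tag{17}
$$

Work on $E$ and put $Y=s-a$. Let $\tau$ be the first time after $t_0$ at which $|Y|\ge1$ or $|v-v_*|\ge|v_*|/2$, capped at $t_0+h$. On $[t_0,\tau]$ the coefficients in Lemma 4 are bounded. So are $f=v_1/v$ and the coefficients of $df=f_0\,dt+f_1\,dB$. The constants $C$ below do not depend on $a$, $h$ or $N$.

For $N>0$, Girsanov's theorem gives a measure $\mathbb Q\sim\mathbb P$ and a $\mathbb Q$-Brownian motion $\widetilde B$ such that
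$$
dB=d\widetilde B-\frac{NY}v\,\mathbf 1_E\mathbf 1_{[t_0,\tau]}\,dt .
$$
Up to $\tau$ we have $dY=(b-NY)\,dt+v\,d\widetilde B$, and $|Y_{t_0}|\le3h$. Itô's formula gives
$$
\mathbb E^{\mathbb Q}\Big[Y_\tau^2+2N\int_{t_0}^\tau Y^2dt\ \Big|\ \mathcal F_{t_0}\Big]\le Ch. \tag{18}
$$
To control $v$ uniformly in $N$, compute
$$
d(v-fY)=(b_1-fb-f_0Y-f_1v)\,dt-f_1Y\,d\widetilde B+\frac{f_1}v\,NY^2\,dt .
$$
Together with (18), this gives $\mathbb E^{\mathbb Q}[\,|v_\tau-v_*|\mid\mathcal F_{t_0}]\le C\sqrt h$.

By Markov's inequality, $\mathbb Q(\tau<t_0+h\mid\mathcal F_{t_0})\le C\sqrt h$. Fix $h$ so that this is at most $1/2$. By (18), for large $N$ the conditional probability that $\int_{t_0}^\tau Y^2dt>\varepsilon$ is at most $1/4$. The event in (17) thus has conditional $\mathbb Q$-probability at least $1/4$. Since $\mathbb Q\sim\mathbb P$, (17) follows.

*Step 2. The process $v$ vanishes.* Suppose not, and take $t_0,h,E,J$ from Step 1. The events $D$ and $E$ are independent, so $\mathbb P(D\cap E)>0$. Consider the regular conditional law of $(w,s)$ given $\mathcal F_{t_0}$. For almost every $\omega\in D\cap E$, this law has two properties:

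- It is carried by solutions of (5) that obey the bounds in (R1) and have the same $\lambda$, $\theta\bar\rho$ and $w(\cdot,t_0)$ as $\omega$.
- It charges the event in (17) for all rational $a\in J$ and rational $\varepsilon>0$.

Fix such an $\omega$ and any $a\in J$. We obtain solutions $(w^n,s^n)$ on $[t_0,t_0+h]$ with the same initial value, with $s^n$ uniformly bounded, and with $s^n\to a$ in $L^2$.

By (R1), (5) and (9), the functions $w^n,r^n$ are locally bounded and locally Lipschitz, uniformly in $n$. The first four $x$-derivatives of $r^n$ are locally uniformly bounded too. Along a subsequence, $w^n$, $r^n$ and the first three $x$-derivatives of $r^n$ therefore converge locally uniformly. Passing to the limit in the time-integrated form of (5) gives a tame solution with $c^2\equiv(\theta\bar\rho a)^2$.

As $a$ ranges over $J$, these constants fill a nondegenerate interval. Proposition 2 shows that $r(\cdot,t_0)$ is constant at $\omega$. By Lemma 2, $\omega\in\mathcal C$, a contradiction. Hence $v\equiv0$ and $ds=b\,dt$.

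*Step 3. Fast moves of the common noise.* Put
$$
g_t(x)=\lambda\rho\,r(x,t)-\theta\bar\rho^2s_t ,
$$
so that $g_t(Z_t)$ is the $dB$-coefficient in (7). For fixed $t$, let $(\Phi_t^\beta)_{\beta\in\mathbb R}$ be the flow of the Lipschitz vector field $g_t$. We show that
$$
(1-\psi)s_t=\mathbb E^B\big[\lambda\rho\,r(\Phi_t^\beta(Z_t),t)\big]\quad\text{a.s., for every }t\ge0,\ \beta\in\mathbb R. \tag{19}
$$

From now on, $E$ denotes any event in $\mathcal F_t^B$ on which $s_t$ is bounded. By Lemma 4, $ds=b\,dt$ and (9), there are constants $\varepsilon_0,C>0$ such that, on $E$ and for $u\in[t,t+\varepsilon_0]$,
$$
|s_u-s_t|+\sup_x\Big|\log\frac{r(x,u)}{r(x,t)}\Big|+\sup_x|r_x(x,u)-r_x(x,t)|\le C(u-t). \tag{20}
$$
For $\varepsilon\le\varepsilon_0$, let $\mathbb Q^{\beta,\varepsilon}\sim\mathbb P$ give $B$ the drift $\beta/\varepsilon$ on $[t,t+\varepsilon]$. This measure agrees with $\mathbb P$ on $\mathcal F_t$, and its density depends only on $B$.

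Rescale $[t,t+\varepsilon]$ to $[0,1]$ and work on $E\setminus\mathcal C$. In the new time, (7) has drift $\beta g_t(Z)+O(\varepsilon\,r(Z,t))$ and diffusion coefficients $O(\sqrt\varepsilon\,r(Z,t))$. Also $r(x,t)\le R_t+C|x-Z_t|$ and $|g_t|\le Cr(\cdot,t)$. Gronwall's lemma gives
$$
\mathbb E^{\mathbb Q^{\beta,\varepsilon}}\big[\,|Z_{t+\varepsilon}-\Phi_t^\beta(Z_t)|^2\mid\mathcal F_t\big]\le C_\beta\,\varepsilon R_t^2. \tag{21}
$$
Since $r$ is Lipschitz in $x$, (20) and (21) imply
$$
\mathbb E^{\mathbb Q^{\beta,\varepsilon}}\big[\,|R_{t+\varepsilon}-r(\Phi_t^\beta(Z_t),t)|\mid\mathcal F_t\big]\le C_\beta\sqrt\varepsilon\,R_t .
$$
This last bound holds trivially on $\mathcal C$ as well. Because the density depends only on $B$, (15) gives
$$
(1-\psi)\,\mathbb E^{\mathbb Q^{\beta,\varepsilon}}[\mathbf 1_Es_{t+\varepsilon}]=\mathbb E^{\mathbb Q^{\beta,\varepsilon}}[\mathbf 1_E\lambda\rho R_{t+\varepsilon}].
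$$
The variable $\mathbf 1_E\lambda\rho R_t$ is integrable, so letting $\varepsilon\downarrow0$ proves (19).

The same proof gives (21) when the drift is added to $W$ instead. The flow is then that of $\lambda\bar\rho\,r(\cdot,t)+\rho c_t$.

*Step 4. Excluding risk tolerances that tend to infinity.* Suppose that $S=\{\sigma>0,\ r_0(+\infty)=\infty\}$ has positive probability. Apply (20) with $t=0$ and $E=\Omega$. On $S$ we get $r(+\infty,u)=\infty$ for $u\le\varepsilon_0$. There is also an $\mathcal F_0$-measurable $x_*$ such that $g_u>0$ on $[x_*,\infty)$ for all these $u$.

We claim that for some $\varepsilon\le\varepsilon_0$ the event
$$
S\cap\{g_\varepsilon>0\text{ on }[Z_\varepsilon,\infty)\}
$$
has positive probability. Where $\nu=0$ this is clear, because $g_\varepsilon>0$ everywhere. Where $\nu>0$, the vector field $\lambda\bar\rho r_0+\rho c_0$ is bounded below by a positive number, so its flow carries $x_0$ beyond $x_*+1$ for large $\beta$. The $W$-version of (21) and equivalence of measures then prove the claim.

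On this event $r(\Phi_\varepsilon^\beta(Z_\varepsilon),\varepsilon)\to\infty$ as $\beta\to+\infty$. By Fatou's lemma this contradicts (19). The case $r_0(-\infty)=\infty$ is excluded in the same way, using left half-lines and $\beta\to-\infty$.

Lemma 1 now shows that agents with $\sigma>0=\theta\nu$ lie in $\mathcal C$. So outside $D$, either $r\equiv\delta$ or the weight $\lambda\rho$ vanishes. On $D$, (R2) shows that $\log r$ is bounded. Consequently
$$
(1-\psi)\inf_ts_t\ge\mathbb E^B\big[\mathbf 1_D\,\lambda\rho\,\inf_{x,t}r\big]>0\quad\text{a.s.}
$$
Thus Lemma 3 applies on $D$. There $r_x>0$, and the limits $r_\pm=r_0(\pm\infty)$ are $\mathcal F_0$-measurable. Set $r_\pm=\delta$ outside $D$. By (16),
$$
t\mapsto s_t\ \text{ is a.s. strictly increasing.} \tag{22}
$$

*Step 5. The limit $\beta\to-\infty$.* Let $\Pi$ be the nearest-point projection onto $[\lambda\rho r_-,\lambda\rho r_+]$. Since $g_t$ is nondecreasing, as $\beta$ decreases from $0$ to $-\infty$ the quantity $\lambda\rho\,r(\Phi_t^\beta(Z_t),t)$ moves monotonically from $\lambda\rho R_t$ to $\Pi(\theta\bar\rho^2s_t)$. It stays below $\max(\lambda\rho R_t,s_t)$. Dominated convergence in (19) shows that $a=s_t$ solves the deterministic equation
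$$
(1-\psi)a=\Gamma(a),\qquad \Gamma(a):=\mathbb E[\Pi(\theta\bar\rho^2a)]. \tag{23}
$$
For $a<a'$ we have
$$
\Gamma(a')-\Gamma(a)\le\mathbb E[\theta\bar\rho^2]\,(a'-a)=(\mathbb E\theta-\psi)(a'-a).
$$
If $\mathbb E\theta<1$, equation (23) has at most one solution, which contradicts (22).

If $\theta=1$ a.s., the solutions of (23) form an interval. For two solutions $a<a'$, the last inequality must be an equality. This forces
$$
\lambda\rho r_-\le\bar\rho^2a<\bar\rho^2a'\le\lambda\rho r_+\quad\text{a.s. on }D.
$$
By (22), $s_t$ is interior to the interval for each $t>0$. So on $D$ the strictly increasing function $g_t$ has exactly one zero, which we call $z_t$.

*Step 6. The remaining case $\theta=1$ a.s.* Put $G_u=g_u(Z_u)$. On $D$, let $\widehat R_u$ equal $r_+$, $R_u$ or $r_-$ according as $G_u>0$, $G_u=0$ or $G_u<0$. Outside $D$ let $\widehat R_u=\delta$. Let $\beta\to+\infty$ in (19), using monotone convergence where $G_u>0$ and dominated convergence elsewhere. This gives
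$$
(1-\psi)s_u=\mathbb E^B[\lambda\rho\widehat R_u]. \tag{24}
$$
We now move each agent in $D$ close to her zero $z_t$, and then let the idiosyncratic noise decide the sign of $G$.

Fix $t>0$ and $E$ as in Step 3, with $\mathbb P(E)>0$. On $D$ we have $\Phi_t^{-n}(Z_t)\to z_t$. By (21) we can choose $\varepsilon_n\downarrow0$ so that, with $\mathbb Q_n=\mathbb Q^{-n,\varepsilon_n}$ and $t_n=t+\varepsilon_n$, we have $Z_{t_n}\to z_t$. Here and below, convergence of random variables is in $\mathbb Q_n$-probability on $D\cap E$. By (20), $G_{t_n}\to0$. Choose $\eta_n\downarrow0$ so slowly that $G_{t_n}/\sqrt{\eta_n}\to0$, and put $u_n=t_n+\eta_n$.

On $[t_n,u_n]$, neither $B$ nor $W$ has a drift under $\mathbb Q_n$, and the coefficients of $Z$ and $G$ are bounded by $C(1+r_+)$. Hence $Z\to z_t$ uniformly on this interval. By (8) and $v\equiv0$, the martingale part of $dG$ is
$$
\lambda\rho\,r_x\,G\,dB+\lambda\rho\,r_x\,(\lambda\bar\rho R+\rho c)\,dW .
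$$
By (20), the first coefficient tends uniformly to $0$. The second tends uniformly to the $\mathcal F_t$-measurable variable
$$
\kappa=\lambda\rho\,r_x(z_t,t)\big(\lambda\bar\rho\,r(z_t,t)+\rho c_t\big)>0 .
$$
Therefore
$$
\frac{G_{u_n}}{\sqrt{\eta_n}}-\kappa N_n\to0,\qquad N_n:=\frac{W_{u_n}-W_{t_n}}{\sqrt{\eta_n}} .
$$
Under $\mathbb Q_n$, the variable $N_n$ is standard normal and independent of $\mathcal F_t$. It follows that, for each $L$,
$$
\mathbb E^{\mathbb Q_n}\big[\mathbf 1_E\lambda\rho\widehat R_{u_n};\ \lambda\rho r_+\le L\big]\to\tfrac12\,\mathbb P(E)\,\mathbb E\big[\lambda\rho(r_++r_-);\ \lambda\rho r_+\le L\big].
$$
Without the truncation, the left side tends to $(1-\psi)\mathbb E[\mathbf 1_Es_t]$, by (24) and (20). So $\lambda\rho r_+$ is integrable. Since $\widehat R\le r_+$ and $\zeta$ has the same law under every $\mathbb Q_n$, we may remove the truncation. As $E$ is arbitrary,
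$$
(1-\psi)s_t=\tfrac12\,\mathbb E[\lambda\rho(r_++r_-)]\quad\text{a.s., for every }t>0 .
$$
This contradicts (22) and proves (a).

*Step 7. Necessity and uniqueness.* Under the hypothesis of (b), part (a) and Lemma 2 give $r\equiv\delta$ on $\{\theta\nu>0\}$. On $\{\theta\nu=0\}\setminus\mathcal C$ we have $c\equiv0$. There Lemma 1 shows that $u_0$ is of Widder type and determines $V$. With $\widehat W=\rho B+\bar\rho W$, equation (7) becomes
$$
dZ=\lambda\,r(Z,t)\,(\lambda\,dt+d\widehat W).
$$
Its coefficients are Lipschitz. By (10), its unique solution is $Z_t=H(\lambda^2t+\lambda\widehat W_t,t)$. Now (12) gives the formula for $R$ in (14), and that formula also holds on $\mathcal C$. Lemma 4 determines $s$ and $m$, and Proposition 1 determines $\pi^*$. Finally, $V$ is given by (11) on $\mathcal C$. So $U$ is determined as well.

*Step 8. Existence.* Assume the three conditions in (b). Define $R,s,m,\pi^*,U$ as in (c), and define $\overline X$ by (2). Assumption 1 and the support bound in Lemma 1 give
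$$
\sup_{t\le T}R_t\le\delta\exp\Big(C\big(1+\sup_{t\le T}|B_t|+\sup_{t\le T}|W_t|\big)\Big).
$$
The exponential factor is independent of $\zeta$ and has all moments. Since $\Sigma\pi^*=\theta\rho s+\lambda R$ and $\mu\pi^*=\theta\rho\lambda s+\lambda^2R$, Assumption 1 gives $\pi^*\in\mathcal A$. Moreover $\mathbb E^B[\sigma\pi^*]=s$ and $\mathbb E^B[\mu\pi^*]=m$. The projection rule yields $\overline X=\mathbb E^B[X^{\pi^*}]$.

The field $V$ solves (4), and (R1) and (R2) hold, by Example 1 and Lemma 1. It remains to check that $R_t=r(Z_t,t)$ for $Z=X^{\pi^*}-\theta\overline X+A$. This is clear on $\mathcal C$. Outside $\mathcal C$, both $Z$ and $H(\lambda^2t+\lambda\widehat W_t,t)$ start at $x_0$ and have differential $\lambda R(\lambda\,dt+d\widehat W)$. They therefore coincide, and (12) gives the claim. By Proposition 1, $\pi^*$ is optimal. ∎

Two special populations are worth recording.

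**Corollary 1 (Asset specialization).** *Let Assumption 1 hold and let $\theta\nu\sigma>0$ a.s. A regular equilibrium exists if and only if $u_0$ is a.s. exponential. It is then unique, and its strategy is the constant one of [5]:*
$$
\pi^*=\frac1{\nu^2+\sigma^2}\Big(\theta\sigma\,\frac{\mathbb E[\lambda\rho\delta]}{1-\psi}+\mu\delta\Big).
$$

**Corollary 2 (Single stock).** *Let Assumption 1 hold, with $\nu=0$ and deterministic $\mu,\sigma>0$. A regular equilibrium exists if and only if $\mathbb E\theta<1$ and $u_0$ is a.s. of Widder type. It is then unique, and*
$$
\pi_t^*=\frac\mu{\sigma^2}\Big(R_t+\frac{\theta}{1-\mathbb E\theta}\,\mathbb E^B[R_t]\Big).
$$

The equilibrium in Corollary 2 is the log-normal case of the common-market construction in [17].

## 5 Outlook and open questions

The classification is proved only within the regular class. We do not know whether (R1) and (R2) follow from Assumption 1 and the equilibrium equations. Condition (R2) enters only in Step 4, when the aggregate volatility has no martingale part.

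We have not classified the non-CARA utilities available to agents with $\sigma=0<\theta$, which exist by Remark 2. Nor have we treated the finite-player game or random market coefficients. With finitely many players the consistency equation still has the form (4), so Proposition 2 applies, but the arguments of Section 4 would need replacing.

Finally, Theorem 1 has a consequence for modelling. In this market, a non-CARA preference for competitive specialists exposed to the common noise requires either a utility with non-zero volatility, as allowed in [4], or a failure of our boundedness and regularity assumptions.

## References

1. S. B. Angenent. Nonlinear analytic semiflows. *Proc. Roy. Soc. Edinburgh Sect. A* 115 (1990), 91–107.
2. M. Anthropelos, T. Geng, T. Zariphopoulou. Competition in fund management and forward relative performance criteria. *SIAM J. Financial Math.* 13 (2022), 1271–1301.
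3. C. Bardos, L. Tartar. Sur l'unicité rétrograde des équations paraboliques et quelques questions voisines. *Arch. Rational Mech. Anal.* 50 (1973), 10–25.
4. G. Broux-Quemerais, A. Matoussi, C. Zhou. Optimal investment and consumption under forward utilities with relative performance concerns. arXiv:2506.22514.
5. G. dos Reis, V. Platonov. Forward utilities and Mean-field games under relative performance concerns. arXiv:2005.09461.
6. G. dos Reis, V. Platonov. Forward utility and market adjustments in relative investment-consumption games of many players. arXiv:2012.01235.
7. T. Gallay, A. Scheel. Viscous shocks and long-time behavior of scalar conservation laws. arXiv:2306.13341.
8. D. Lacker, T. Zariphopoulou. Mean field and $n$-agent games for optimal investment under relative performance criteria. *Math. Finance* 29 (2019), 1003–1038.
9. O. A. Ladyženskaja, V. A. Solonnikov, N. N. Ural'ceva. *Linear and Quasi-linear Equations of Parabolic Type.* AMS, 1968.
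10. P. Lelong. On a problem of M. A. Zorn. *Proc. Amer. Math. Soc.* 2 (1951), 11–19.
11. J.-L. Lions, B. Malgrange. Sur l'unicité rétrograde dans les problèmes mixtes paraboliques. *Math. Scand.* 8 (1960), 277–286.
12. M. Musiela, T. Zariphopoulou. Portfolio choice under space-time monotone performance criteria. *SIAM J. Financial Math.* 1 (2010), 326–365.
13. J. Ribón. Holomorphic extensions of formal objects. *Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)* 3 (2004), 657–680.
14. P. E. Souganidis, T. Zariphopoulou. On the optimal portfolio problem with partial information and related mean field games. arXiv:2605.14519.
15. A. Friedman. *Partial Differential Equations of Parabolic Type.* Prentice-Hall, 1964.
16. D. V. Widder. The role of the Appell transformation in the theory of heat conduction. *Trans. Amer. Math. Soc.* 109 (1963), 121–134.
17. T. Zariphopoulou. Mean field and $n$-player games in Ito-diffusion markets under forward performance criteria. Preprint, 2024.

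## Appendix: Supplementary calculations

*Proof of the analyticity claim in Proposition 2.* We use the parameter trick of [1] and classical linear parabolic theory [9, 15]. Fix $\alpha$, and put $r_0=1/w_0'$ and $\ell(x,\tau)=\log r(x,h-\tau)$. By (6),
$$
\ell_\tau=\tfrac12(\lambda^2e^{2\ell}+\alpha)(\ell_{xx}+\ell_x^2)-\alpha\ell_x(e^{-\ell}+\ell_x).
$$
Use the coordinate $z=w_0(x)\in\mathbb R$, and write $\gamma=1/r_0$ and $p=r_0'(x)$. Then $\partial_x=\gamma\partial_z$ and $\gamma_z=-p\gamma$. The functions $\gamma,p$ and their first three $z$-derivatives are bounded. The function $\varphi=\ell-\log r_0$ solves $\varphi_\tau=F(\varphi)$, where, with $\chi=p+\varphi_z$,
$$
F(\varphi)=\tfrac12(\lambda^2e^{2\varphi}+\alpha\gamma^2)(\chi_z-p\chi+\chi^2)-\alpha\gamma^2\chi(e^{-\varphi}+\chi).
$$

For $\kappa\in[\frac12,1]$ and $|\eta|\le1$ define
$$
\varphi^{\kappa,\eta}=\ell(x+\eta\tau,\kappa\tau)-\log r_0(x).
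$$
The equation for $\ell$ is autonomous and invariant under translations in $x$. Hence $\varphi^{\kappa,\eta}$ solves
$$
f_\tau=\kappa F(f)+\eta\gamma(p+f_z),\qquad f(\cdot,0)=\varphi(\cdot,0). \tag{25}
$$

Since $\ell_x$ and $\ell_\tau$ are bounded, the functions $\varphi^{\kappa,\eta}$ are uniformly bounded and converge uniformly to $\varphi$ as $(\kappa,\eta)\to(1,0)$. In particular $r_0(x)$ is comparable to $e^{\ell(x+\eta\tau,\kappa\tau)}$. Tameness therefore bounds the first four $z$-derivatives of $\varphi^{\kappa,\eta}$ uniformly. By (25), for $f=\varphi^{\kappa,\eta}$ the functions $f,f_z,f_{zz},f_\tau$ are uniformly bounded and Lipschitz in $(z,\tau)$. Interpolation gives $\varphi^{\kappa,\eta}\to\varphi$ in the parabolic Hölder space $\mathcal X=C^{2+1/2,\,1+1/4}(\mathbb R\times[0,h])$.

Now take complex-valued spaces. The map
$$
(f,\kappa,\eta)\mapsto\big(f_\tau-\kappa F(f)-\eta\gamma(p+f_z),\ f(\cdot,0)-\varphi(\cdot,0)\big)
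$$
is holomorphic from $\mathcal X\times\mathbb C^2$ to $C^{1/2,\,1/4}\times C^{2+1/2}(\mathbb R)$, because Hölder spaces are Banach algebras. Its derivative in $f$ at $(\varphi,1,0)$ has the form
$$
f\mapsto\big(f_\tau-a_2f_{zz}-a_1f_z-a_0f,\ f(\cdot,0)\big),
$$
with real coefficients $a_i\in C^{1/2,\,1/4}$ and $\inf a_2>0$. By the Schauder theorem for the Cauchy problem [9, Theorem IV.5.1], every such map is an isomorphism between these spaces.

The holomorphic implicit function theorem gives a locally unique solution of (25), depending holomorphically on $(\kappa,\eta)$ near $(1,0)$. By the convergence above, it equals $\varphi^{\kappa,\eta}$ for real parameters near $(1,0)$ with $\kappa\le1$. Evaluating at $\tau=h$ shows that
$$
(\kappa,\eta)\mapsto\log r\big(x+\eta h,(1-\kappa)h\big)
$$
extends analytically to a neighbourhood of $(1,0)$. Thus $r$ extends analytically near $(x,0)$. So does $w$, by $w_x=1/r$ and (5). ∎

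*Proof of Lemma 4.* The projection rule gives $s=\mathbb E^B[\sigma\pi^*]$ and $m=\mathbb E^B[\mu\pi^*]$. By Proposition 1,
$$
s=\psi s+\mathbb E^B[\lambda\rho R].
$$
If $\psi=1$, then $\rho=1$ a.s., and this identity contradicts $\lambda R>0$. Hence $\psi<1$, and (15) follows.

Now assume (R1) and work on $[0,T]$. Put $q_0=1/r$ and $q_j=r^{j-1}\partial_x^jr$ for $j\ge1$. Then
$$
r\partial_xq_0=-q_0q_1,\qquad r\partial_xq_j=(j-1)q_1q_j+q_{j+1}\quad(j\ge1),
$$
and (6) reads
$$
\frac{r_t}r=-\tfrac12(\lambda^2+c^2q_0^2)\,q_2+c^2q_0^2\,q_1(1+q_1).
$$
For $j\ge1$, let $\mathcal P_j$ be the set of polynomials in $\lambda,\theta,\rho,\bar\rho,q_0,\dots,q_j$ that vanish when $q_1=\dots=q_j=0$. We evaluate them at $(Z_t,t)$. Each element of $\mathcal P_4$ is bounded by a deterministic constant. Indeed, it vanishes on $\mathcal C$ by Lemma 2, and its arguments are bounded outside $\mathcal C$.

Let $f=1$ and $j=0$, or let $f\in\mathcal P_j$ with $j\in\{1,2\}$. The identities above, (7) and Itô's formula give
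$$
d(Rf)=R\,(f_0\,dt+f_1\,dB+f_2\,dW).
$$
Here $f_0$ is a polynomial in $s$ of degree at most two with coefficients in $\mathcal P_{j+2}$. The terms $f_1,f_2$ are polynomials in $s$ of degree at most one with coefficients in $\mathcal P_{j+1}$.

Stop at the $\mathbb F^B$-stopping time $\tau_n=T\wedge\inf\{t:\int_0^ts^2\,du\ge n\}$. The integrals $\int_0^{\tau_n}(|f_0|+f_1^2+f_2^2)\,dt$ are then bounded by constants. Taking $f=1$ shows that $R/\delta$ is a stochastic exponential with
$$
\mathbb E\Big[\sup_{t\le\tau_n}R_t\ \Big|\ \mathcal F_0\Big]\le C_n\delta .
$$
Since $\lambda\rho\delta$ is integrable, the projection rule applies to each stopped process $\lambda\rho Rf$. Write $\langle f\rangle=\mathbb E^B[\lambda\rho Rf]$. Letting $n\to\infty$, we obtain
$$
d\langle f\rangle=\langle f_0\rangle\,dt+\langle f_1\rangle\,dB .
$$

For $f=1$ this gives the continuous version $s=\langle1\rangle/(1-\psi)$ and, by (8), formula (16). It also shows that $v$ is a polynomial in $s$ and in brackets of elements of $\mathcal P_1$. By the product rule, $v$ is an Itô process, and $v_1$ is a polynomial in $s$ and in brackets of elements of $\mathcal P_2$. Hence $v_1$ is an Itô process too. All six coefficients are polynomials in $s$ and in brackets of elements of $\mathcal P_4$. Since $|\langle f\rangle|\le Cs$ for each $f\in\mathcal P_4$, the stated bounds follow. ∎
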